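# False Stationary Phases of SGD with Momentum under Isotropic Noise, at Every Small Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for stochastic gradient descent with momentum presuppose that a run has one stationary phase and reaches it quickly. We locate, up to a constant factor, the momentum at which this fails for strongly convex, $L$-smooth losses with isotropic Gaussian gradient noise. Let $\gamma$ be a small learning rate, $\beta$ the momentum and $p$ the dimension. If $1-\beta\ge\sqrt{\gamma L}$, stationarity is reached in $O(\log p)$ steps. If $1-\beta\le c_0\sqrt{\gamma L}$, a single loss can have two plateaus that each last $e^{\Omega(p)}$ steps, and no diagnostic that watches the run can tell them from stationarity. This holds for every condition number above one and however small $\gamma$ is, although the limiting diffusion converges at a dimension-free rate. The proof builds a convex loss that amplifies the discretization error geometrically.

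## I. Introduction

Suppose we minimize $f(\theta)=\mathbb E[\ell(\theta,\xi)]$ over $\mathbb R^p$ by stochastic gradient descent with momentum (SGDM),
$$\theta_{n+1}=\theta_n-\gamma\nabla\ell(\theta_n,\xi_n)+\beta(\theta_n-\theta_{n-1}),\tag{1}$$
with $\gamma>0$ and $\beta\in[0,1)$. A run is usually described as a transient phase followed by a stationary phase, and a convergence diagnostic tries to tell when the second has begun. Chee and Li [1] found that their diagnostic stops working when $\beta$ is large, and repaired it by lowering $\beta$ before testing. Is this a weakness of one statistic, or can convergence at high momentum not be detected at all?

We answer this in the setting that looks safest. The loss belongs to the class $\mathcal F$ of $C^2$ functions with $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu<L$. The noise is isotropic Gaussian:
$$\ell(\theta,\xi)=f(\theta)-\sigma\,\xi^\top\theta,\qquad \xi_n\sim N(0,I)\ \text{ i.i.d.}\tag{2}$$
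The state is $Z_n=(\theta_n,\theta_{n-1})$. We write $Z_\star=(\theta_\star,\theta_\star)$, where $\theta_\star$ minimizes $f$.

There are three reasons to expect fast convergence here. On quadratic losses the chain splits into independent coordinates. Without noise, (1) converges linearly whenever $\gamma L<2(1-\beta)$ [17]. And as $\gamma\to0$ with $(1-\beta)/\sqrt\gamma$ fixed, (1) approaches the kinetic Langevin diffusion, which converges in $L^2$ at a dimension-free rate for every friction [14]. All three apply when $\gamma L<1-\beta\le c_0\sqrt{\gamma L}$. We show that SGDM can nevertheless be exponentially slow throughout this range.

### A. Related work

The diagnostics of [1], [3] descend from Pflug's test on successive gradients [2]. Pesme, Dieuleveut and Flammarion [4] showed that this statistic is too noisy even on quadratics. Other proposals use stationarity identities [5] or coupled runs [6]. Certificates for the optimality gap [7] concern a different question from stationarity. For general Markov chains, diagnosing convergence is computationally hard [8], but those chains have no convex structure.

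Without momentum, SGD contracts to its stationary law [9]. With momentum, accelerated convergence in law is known for quadratics and, approximately, for small noise [10]. General contraction results require $\gamma L$ to be at most of order $(1-\beta)^2$ [11], [12]. For the diffusion, Monmarché [13] showed that contraction does fail at low friction, while [14] shows that convergence stays fast anyway. Loss of contraction therefore does not settle our question. Neither do the known cycles of the noiseless method [15], [16], which cannot occur when $\gamma L<2(1-\beta)$.

Our construction borrows three ideas from physics: the effective temperature defined by comparing response with correlation [18], heat pumping by resonant coupling of oscillators [19], and Curie–Weiss bistability.

### B. Contributions

Section II records fast convergence at low momentum, which is known in substance. Section III states the main theorem and deduces that every diagnostic fails at high momentum, for every nondegenerate Gaussian noise. Section IV describes the construction. Section V applies the result to momentum reduction and to sampling. The proofs follow the references.

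## II. Convergence diagnostics at low momentum

**Theorem 1.** *Suppose $1-\beta\ge\sqrt{\gamma L}$. There are $C$ and $\rho<1$, depending only on $\gamma,\beta,\mu,L$, such that for every $f\in\mathcal F$ SGDM has a unique stationary law $\pi$, and*
$$\|\mathrm{Law}(Z_n)-\pi\|_{TV}\le C\rho^n\big(\sqrt p+\mathbb E\|Z_0-Z_\star\|/\sigma\big).$$

*Remarks.* The proof is the small-gain argument of control theory; compare [12], [13], [15]. In this regime a diagnostic that knows the constants only has to wait. From distance $O(\sigma\sqrt p)$, the wait is $O(\log p)$ steps.

## III. The difficulty with high momentum

### A. Two plateaus

**Theorem 2.** *For every $\kappa>1$ there is $c_0>0$, which is an absolute constant for $\kappa\ge2$, with the following property. Suppose*
$$L/\mu=\kappa,\qquad \gamma L\le c_0,\qquad 1-\beta\le c_0\sqrt{\gamma L}.$$
*Then there are $c,C>0$, depending only on $\gamma,\beta,\mu,L$, such that for all $p\ge C$ and $\sigma>0$ there exist $f,f_+,f_-\in\mathcal F$ and $\bar f\in\mathbb R$ as follows.*

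*(a) SGDM on these losses has unique stationary laws $\pi,\pi_+,\pi_-$, and $\mathbb E_{\pi_\pm}\|Z-Z_\star\|\le C\sigma\sqrt p$.*

*(b) Run SGDM on $f$ from $Z_0\sim\pi_\pm$. With probability at least $1-e^{-cp}$, for all $n\le e^{cp}$, the loss $f$ coincides with $f_\pm$ near $\theta_n$, and*
$$\pm\big(f(\theta_n)-\bar f\big)\ge c\,\sigma^2p.$$

*(c) For one of these two starts, $\|\mathrm{Law}(Z_n)-\pi\|_{TV}\ge\frac12-e^{-cp}$ for all $n\le e^{cp}$.*

*Remarks.* The main point is that $c_0$ does not depend on $\gamma$. Theorems 1 and 2 therefore place the transition at $1-\beta\asymp\sqrt{\gamma L}$ for all small learning rates.

The excess loss on either plateau is $O(\sigma^2p)$, so the two differ by a fraction that does not depend on $p$. That fraction is tiny and the required dimension is enormous. The theorem is a worst-case statement, and does not describe typical training runs.

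### B. No diagnostic works

A *diagnostic* is a possibly randomized stopping time. It sees the iterates, the stochastic gradients, and the exact value and derivatives of the expected loss at $\theta_0,\theta_1,\dots$. It may know $\gamma,\beta,\mu,L$, the noise law and the initial law.

Fix a horizon $n$. A *type I error* is activation by time $n$ although $\mathrm{Law}(Z_t)$ is at total variation distance at least $1/3$ from stationarity for all $t\le n$. A *type II error* is no activation by time $n$ although the run was exactly stationary from the start.

**Corollary 3.** *Under the conditions of Theorem 2, for every diagnostic and every horizon $n\le e^{cp}$, the worst-case probabilities of the two errors, over losses in $\mathcal F$ and initial laws, sum to at least $1-e^{-cp}$.*

**Corollary 4.** *Theorem 2(c) and Corollary 3 remain true when $\sigma\xi$ is replaced by $N(0,\Sigma)$ noise, for any given $\Sigma\succ0$, with constants independent of $\Sigma$.*

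*Remarks.* A coin toss achieves error sum $1$. So in the worst case, no choice of test statistic, threshold or subexponential burn-in does noticeably better than guessing.

## IV. Amplifying the discretization error

Put $h=(L+\mu)/2$ and
$$\tau=\sqrt{\gamma h},\qquad q=\frac{1-\beta}{\tau},\qquad r=\min\Big\{\frac{L-\mu}{L+\mu},\frac13\Big\}.$$
Write $f(\theta)=h\varsigma^2U(\theta/\varsigma)$, where $\varsigma=\gamma\sigma/\sqrt{2q\tau^3}$. In the rescaled variable, (1) becomes
$$\frac{\theta_{t+1}-(1+\beta)\theta_t+\beta\theta_{t-1}}{\tau^2}=-\nabla U(\theta_t)+\sqrt{2q/\tau}\;\xi_t.\tag{3}$$
This is kinetic Langevin dynamics with step $\tau$, friction $q$ and temperature one. We need potentials with $\|\nabla^2U-I\|\le r$, for all $\tau$ and $q$ below a threshold that depends only on $r$.

### A. Units and the quadratic model

Call $U$ *tame* if $U=\frac12\theta^\top H\theta+W$, where $\|H-I\|\le r/2$ and $W$ is smooth with bounded gradient.

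**Lemma 5.** *For tame $U$, the chain $X_t=(\theta_t,\theta_{t-1})$ has a unique stationary law $\pi$, under which $X$ is a Gaussian vector plus a bounded one. Let $P$ be its kernel. For each $n$ there are $C$ and $\rho<1$ such that $|v|\le1+\|X\|^n$ implies $|P^lv-\pi(v)|\le C\rho^l(1+\|X\|^n)$.*

A *unit* is a tame potential together with a unit vector $e$ such that
$$|v^\top\nabla^2W\,v|\le\tfrac r2\|v\|^2-\tfrac r4(e^\top v)^2\quad\text{for all }v.\tag{4}$$
Its *output* is $y=e^\top\theta$. Its *response* and *correlation* in stationarity are
$$R(t)=\mathbb E[y_t\,e^\top\xi_0]/\sqrt{2q\tau},\qquad S(t)=\mathbb E[y_ty_0].$$
A pair $(R,S)$ is *realizable* if it is a uniform limit of such pairs, with $\tau$ and $q$ fixed.

Frequencies $x$ lie in the circle $[-\pi/\tau,\pi/\tau]$. We write $\hat R(x)=\tau\sum_tR(t)e^{i\tau xt}$ and $(R*w)_t=\tau\sum_uR(u)w_{t-u}$. Products in time become convolutions in frequency with respect to $dx/2\pi$. Let
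$$\Lambda(x)=\frac{(1+\beta)(1-\cos\tau x)}{\tau^2},\qquad \Omega(x)=\frac{\sin\tau x}{\tau}.$$
The *oscillator* of frequency $u$ is the scalar potential $\frac12\Lambda(u)y^2$. It is a unit for $|u-1|\le r/5$, and its pair is
$$\hat R_u=\frac1{\Lambda(u)-\Lambda-iq\Omega},\qquad \hat S_u=2q|\hat R_u|^2.$$
The *defect* of a pair is $D=2\,\mathrm{Im}\,\hat R-\Omega\hat S$. It measures the departure from equilibrium at temperature one, and it vanishes exactly for every oscillator.

### B. Coupling an oscillator to a product

The *product* of pairs $(R^i,S^i)$ is
$$S_*=\prod_iS^i,\qquad R_*=\sum_iR^i\prod_{l\ne i}S^l.$$

**Proposition 6.** *There is $g_0>0$, depending only on $r$, such that the following holds. Let $(R_*,S_*)$ be a product of at most $25$ realizable pairs with $S^i(0)\le2$, at least one of them an oscillator. Let $|g|+|b|\le g_0$ and $\hat K=g^2\hat R_*-b$. If $\sup|\hat K\hat R_1|<1$, then the following pair is realizable:*
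$$\hat R'=\frac{\hat R_1}{1-\hat K\hat R_1},\qquad \hat S'=|\hat R'|^2\,(2q+g^2\hat S_*).\tag{5}$$

*Remarks.* Condition (4) is preserved, so this operation can be repeated any number of times without losing convexity.

### C. Growth of the defect

Given constants $B\ge1$ and $\alpha\le1$, a pair is a *line with parameter $\delta$* if
$$|\hat R|\le5|\hat R_1|,\quad |\hat R^{-1}-\hat R_1^{-1}|\le\sqrt q,\quad 0\le\hat S\le B\hat S_1,\quad \tfrac12\le S(0)\le2,\tag{6}$$
$$\|D-\delta\,\mathrm{sgn}(x)\,\hat S\|_{L^1}\le\alpha(|\delta|+\tau^2).\tag{7}$$
Informally, it is an oscillator at inverse temperature $1+\delta$.

**Proposition 7.** *There are $B,\alpha,a>0$, depending only on $r$, such that the following holds for small $\tau,q$. From a realizable line with $|\delta|\le1/30$ one obtains a realizable line with parameter $\delta'$ satisfying*
$$|\delta'+4\delta+a\tau^2|\le\tfrac16(|\delta|+a\tau^2),\qquad S'(0)=\frac1{1+\delta'}+o(1).\tag{8}$$
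*The required smallness of $\tau,q$, and the $o(1)$ as $\max(\tau,q)\to0$, are uniform over all such lines.*

*Remarks.* The term $a\tau^2$ appears because $\Omega$ is not additive. In continuous time it is absent, and $\delta$ stays zero. In discrete time it seeds a geometric growth, and $O(\log(1/\tau))$ stages produce a temperature difference of constant size.

A *truncation* is a smooth odd function $T$ with $|T'|\le1$, $T'$ compactly supported, and $T(y)=y$ on an interval around zero.

**Proposition 8.** *Fix $J_0$, and let $\tau,q$ be small enough in terms of $r$ and $J_0$. There are a unit with output $y$, an oscillator $y'$ and a truncation $T$ with the following property. Let $U$ be the sum of the two potentials and $\varphi=T(y)T(y')$. Then $\mathbb E\|\nabla\varphi\|^2\le6$ in stationarity. Under the stationary law of $U-\varepsilon\varphi$,*
$$\mathbb E\varphi=\varepsilon J+O(\varepsilon^2)\quad\text{with } J\ge J_0.$$

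*Remarks.* For the diffusion, $J$ would equal $\mathrm{Var}\,\varphi$, which the Poincaré inequality bounds by $6/(1-r)$. A large $J$ lets a mean-field interaction create two phases while remaining too weak to break convexity.

## V. Application: how far to reduce the momentum

The algorithm of [1] switches to a final momentum $\beta'$ before it tests for convergence. By Theorem 1, $\beta'\le1-\sqrt{\gamma L}$ is low enough for every loss in $\mathcal F$. By Corollary 3, $\beta'\ge1-c_0\sqrt{\gamma L}$ is too high for every diagnostic. Some reduction is therefore necessary, and its order is now determined.

The theorem also bears on sampling. The diffusion attains its accelerated rate at friction $q\asymp\kappa^{-1/2}$ [14]. For large $\kappa$ this friction lies in the range of Theorem 2. At that friction, every sufficiently small fixed step size gives the scheme (3) a worst-case mixing time exponential in $p$, even towards its own invariant law.

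## VI. Conclusion

At high momentum, strong convexity and isotropic noise do not ensure that SGDM settles into a single stationary phase on any practical time scale. The obstruction is invisible in quadratic models, in the noiseless method and in the diffusion limit. We have not determined the best constant $c_0$ or the smallest dimension in which the effect appears. Our initial laws are also chosen adversarially, with nonzero initial velocity.

## VII. Proofs for Section II

**Proof of Theorem 1.** Let $\lambda=\gamma(L-\mu)/2$. The difference $d_n$ of two runs driven by the same noise satisfies
$$d_{n+1}-(1+\beta-\gamma h)d_n+\beta d_{n-1}=e_n,\qquad\|e_n\|\le\lambda\|d_n\|.$$
Since $\gamma L\le1$, the polynomial $\mathsf p(z)=z^2-(1+\beta-\gamma h)z+\beta$ has its roots inside the unit disc. With $s=1-\cos\omega$ and $w=(1+\beta)s$,
$$|\mathsf p(e^{i\omega})|^2-\lambda^2=(w-\gamma\mu)(w-\gamma L)+(1-\beta)^2\sin^2\omega.$$
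This is clearly positive unless $\gamma\mu\le w<\gamma L$. In that range it is positive because
$$(w-\gamma\mu)(\gamma L-w)<w(\gamma L-w)\le2\gamma Ls-s^2\le\gamma L\sin^2\omega.$$
So for some $\rho<1$, the circle $|z|=\rho$ encloses the roots and $\lambda|z/\mathsf p(z)|\le\vartheta<1$ on it.

Let $N_m=(\sum_{n\le m}\rho^{-2n}\|d_n\|^2)^{1/2}$. Parseval's identity and causality give $N_m\le C\|Z_0-Z_0'\|+\vartheta N_m$. Hence $\|Z_n-Z_n'\|\le C\rho^n\|Z_0-Z_0'\|$.

For the run from $Z_\star$, consecutive laws are therefore within $C\rho^n\sigma\sqrt p$ in the Wasserstein distance $W_1$. They converge to a stationary law $\pi$ with $\mathbb E_\pi\|Z-Z_\star\|\le C\sigma\sqrt p$, and the coupling shows that $\pi$ is unique.

Finally, each new iterate is conditionally Gaussian with covariance $\gamma^2\sigma^2I$ and a mean that is Lipschitz in the state. The two-step laws from $Z$ and $Z'$ thus have relative entropy at most $C\|Z-Z'\|^2/\sigma^2$. Apply Pinsker's inequality after $n-2$ coupled steps. ∎

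## VIII. Proofs for Section III

From now on, $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Proof of Theorem 2.** Fix a smooth $G$ with $G(w)=w$ for $w\ge1$ and $G(w)=1-w$ for $w\le-1$. Apply Proposition 8 with $J_0=128\|G''\|_\infty/r$. This determines $c_0$, since $\tau\le\sqrt{\gamma L}$ and $q\le\sqrt2(1-\beta)/\sqrt{\gamma L}$.

Take as many copies $\theta^1,\dots,\theta^N$ of the potential $U$ as fit into $\mathbb R^p$. Give the boundedly many remaining coordinates the potential $\frac12\|\cdot\|^2$, which we omit from the notation. Put $m_0=\varepsilon J/2$ and
$$m=\frac1N\sum_j\varphi(\theta^j),\qquad Q=\frac1N\sum_j\|\nabla\varphi(\theta^j)\|^2,$$
$$\mathcal U=\sum_jU(\theta^j)-\varepsilon Nm_0\,G(m/m_0)\,\chi_0(Q-7).$$

*Convexity.* We have $N\|\nabla m\|^2=Q$, and $Q\le8$ on the support of the interaction. The term of its Hessian that contains $G''$ therefore has norm at most $16\|G''\|_\infty/J\le r/8$.

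The gradients of $m$ and $Q$ are $O(N^{-1/2})$, their Hessians are $O(N^{-1})$, and $m_0G(m/m_0)$ is bounded. So all other terms are $O(\varepsilon)$, uniformly in $N$. The interaction depends only on the outputs. For small $\varepsilon$, (4) thus gives $\|\nabla^2\mathcal U-I\|\le r$. The same bound holds for
$$\mathcal U_+=\sum_j(U-\varepsilon\varphi)(\theta^j),\qquad \mathcal U_-=\sum_j(U+\varepsilon\varphi)(\theta^j)-\varepsilon Nm_0.$$
Let $f,f_\pm$ be the corresponding losses. The three potentials are tame, $\pi_\pm$ are product measures, and $\|\nabla\mathcal U(0)\|=O(\sqrt p)$. Lemma 5 now gives (a).

*Plateaus.* We have $\mathcal U=\mathcal U_\pm$ on the open set $\mathcal A_\pm=\{\pm m>m_0,\ Q<7\}$. Fix $\varepsilon$ so small that under $\pi_\pm$ the mean of $\pm m$ is at least $\frac32m_0$ and the mean of $Q$ is at most $6.5$. This is possible by Proposition 8 and Lemma 9(i) below.

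The reflection $y'\mapsto-y'$ exchanges $U-\varepsilon\varphi$ and $U+\varepsilon\varphi$. Therefore
$$\mathbb E_{\pi_+}\mathcal U_+-\mathbb E_{\pi_-}\mathcal U_-=\varepsilon Nm_0.$$
Under $\pi_\pm$, the quantities $m$ and $Q$ are averages of bounded independent variables. By Lemma 5, $\mathcal U_\pm$ is a sum of independent subexponential variables. Chernoff bounds give $c>0$ such that, outside probability $e^{-3cp}$, we have $\theta\in\mathcal A_\pm$ and $\mathcal U_\pm$ is within $\varepsilon Nm_0/4$ of its mean.

Take a union bound over $n\le e^{cp}$ for the stationary run on $\mathcal U_\pm$. While that run stays in $\mathcal A_\pm$, it equals the run on $\mathcal U$ with the same noise. Let $\bar f$ correspond to the midpoint of the two means. After rescaling and decreasing $c$, this proves (b).

One of the disjoint sets $\mathcal A_\pm$ has $\pi$-probability at most $1/2$, which proves (c). ∎

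**Proof of Corollary 3.** Take the sign given by (c), and run SGDM on $f$ and on $f_\pm$ from $\pi_\pm$. By (b), the observations up to time $n$ can be coupled to agree outside probability $e^{-cp}$. Activation is a type I error on $f$. Its absence is a type II error on $f_\pm$. ∎

**Proof of Corollary 4.** Let $\sigma^2$ be a median eigenvalue of $\Sigma$. For $i\le p/2$, the eigenvectors of the $i$th largest and $i$th smallest eigenvalues span a plane containing a unit vector with noise variance $\sigma^2$. These vectors are orthogonal and their noises are uncorrelated. They span a subspace $E$ of dimension $\lfloor p/2\rfloor$ on which the noise is isotropic.

Use the losses of Theorem 2 on $E$, and add $\frac h2\|\cdot\|^2$ on $E^\perp$. The proof of Lemma 5 applies to any nondegenerate Gaussian noise, so the stationary laws exist and are unique. The projection on $E$ evolves as SGDM with noise (2), so these laws project to $\pi,\pi_\pm$. The arguments for (c) and Corollary 3 now apply unchanged. ∎

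## IX. Proofs for Section IV

**Proof of Lemma 5.** The chain has the form $X_{t+1}=\mathsf AX_t+\text{Gaussian}+\text{bounded}$, where $\mathsf A$ has spectral radius below one. In a norm for which $\mathsf A$ contracts, $V=\|X\|^n$ satisfies $PV\le\lambda V+C$ with $\lambda<1$. The kernel $P^2$ has a continuous positive density, so it is minorized on every ball.

Harris' theorem [20] states that such a drift condition and minorization give a unique stationary law and geometric convergence in the sup norm weighted by $1+V$. Iterating the recursion backwards gives the stated form of $X$. ∎

We take all stationary runs to be two-sided. For tame $U$ and a smooth bounded $\varphi$ with bounded gradient and $\pi(\varphi)=0$, define
$$S_\varphi(t)=\mathbb E[\varphi(\theta_t)\varphi(\theta_0)],\qquad R_\varphi(t)=\mathbb E[\varphi(\theta_t)\,\nabla\varphi(\theta_0)^\top\xi_0]/\sqrt{2q\tau}.$$
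Both decay exponentially by Lemma 5.

**Lemma 9 (linear response).**

*(i) Under the stationary law of $U-\varepsilon\varphi$, we have $\mathbb E\varphi=\varepsilon\hat R_\varphi(0)+O(\varepsilon^2)$, and $\mathbb Ev=\pi(v)+O(\varepsilon)$ for bounded $v$.*

*(ii) Suppose $M$ copies of $U$ form part of a stationary run of a larger tame potential. Suppose copy $j$ feels the extra force $M^{-1/2}h_t\nabla\varphi(\theta^j_t)+O(1/M)$, where $h_t$ is a function of the current state, bounded uniformly in $M$. Let $\Phi_t=M^{-1/2}\sum_j\varphi(\theta_t^j)$. As $M\to\infty$, in $L^2$,*
$$\Phi=\Phi^0+R_\varphi*h+o(1),\qquad \frac1M\sum_j\|\nabla\varphi(\theta^j_t)\|^2\to\pi(\|\nabla\varphi\|^2).$$
*Here $\Phi^0$ is stationary and uncorrelated with the noise of the coordinates outside the copies. Its covariance tends to $S_\varphi$ in $\ell^1$, and $\limsup\|\Phi^0_t\|_4$ is bounded in terms of $U$ and $\varphi$ only.*

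*Proof.* Treat both parts together, with $\varepsilon=M^{-1/2}$ in (ii). Write one step of a copy as $X_{u+1}=\Psi(X_u,\xi_u+a_u)$, where $a_u=O(\varepsilon)$ is the extra force divided by $\sqrt{2q/\tau}$. Once $\|a_u\|\le1$, the state is a fixed Gaussian vector plus a uniformly bounded one. All its moments are then uniformly bounded.

Let $v$ have polynomial growth and $\pi(v)=0$. Put $v_l=P^lv$ and $w_l(X)=\mathbb E_\xi[\xi\,v_l(\Psi(X,\xi))]$. Let $\mathbb E_u$ denote conditioning on the whole run up to time $u$. Expanding the Gaussian likelihood ratio $e^{a^\top\xi-\|a\|^2/2}$ and using Lemma 5 gives
$$\mathbb E_uv_l(X_{u+1})=v_{l+1}(X_u)+a_u^\top w_l(X_u)+O(\varepsilon^2\rho^l)$$
in every $L^n$. Set $d_{l,u}=v_l(X_{u+1})-\mathbb E_uv_l(X_{u+1})$. Telescoping yields
$$v(X_t)=\sum_{l\ge0}\Big[d_{l,t-l-1}+a_{t-l-1}^\top w_l(X_{t-l-1})\Big]+O(\varepsilon^2).\tag{9}$$

For different copies, the variables $d^j_{l,u}$ are conditionally independent and centered. Hence $\|M^{-1/2}\sum_jd^j_{l,u}\|_4=O(\rho^l)$. It follows from (9) that for every $v$ of polynomial growth, $\mathbb Ev(X_t)=\pi(v)+O(\varepsilon)$. In (ii) it also follows that $M^{-1}\sum_jv(X^j_t)=\pi(v)+O(M^{-1/2})$ in $L^2$. The errors are proportional to the weighted norm of $v$.

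Now take $v=\varphi$ in (9), and apply these two estimates to $\nabla\varphi^\top w_l$. Its weighted norm is $O(\rho^l)$, and
$$\pi(\nabla\varphi^\top w_l)/\sqrt{2q/\tau}=\tau R_\varphi(l+1).$$
This proves (i). It also proves the expansion in (ii), with $\Phi^0_t=M^{-1/2}\sum_{j,l}d^j_{l,t-l-1}$.

The martingale property and conditional independence make $\Phi^0$ uncorrelated with the other noises. They also show that its covariance at lag $t\ge0$ is $M^{-1}\sum_{j,l}\mathbb E[d^j_{l+t,0}d^j_{l,0}]$. By the likelihood ratio expansion and the estimate for $\mathbb Ev$, each expectation is within $O(\varepsilon\rho^{2l+t})$ of its value for the unforced stationary chain. Those values sum to $S_\varphi(t)$. ∎

**Proof of Proposition 6.** Here $\tau$ and $q$ are fixed.

*Step 1: a finite product.* Choose units approximating the given pairs, keeping one oscillator exact. Let $U$ be the sum of their potentials, and let $\varphi=\prod_iT(y_i)$. The oscillator is symmetric, so $\pi(\varphi)=0$.

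By independence, $(R_\varphi,S_\varphi)$ is the product of the pairs of the functions $T(y_i)$. As $T$ tends to the identity, these converge uniformly to the pairs of the units, by the Cauchy–Schwarz inequality. Every term of the product contains a factor from the oscillator, which decays exponentially, uniformly in $T$.

So $(R_\varphi,S_\varphi)$ can be made arbitrarily close to $(R_*,S_*)$ in $\ell^1$, with $\pi(\|\nabla\varphi\|^2)\le Q_0:=25\cdot3^{24}$. The condition $\sup|\hat K\hat R_1|<1$ is open, and (5) is continuous in this norm. We may therefore assume $(R_*,S_*)=(R_\varphi,S_\varphi)$.

*Step 2: the new unit.* Take $M$ copies of $U$ and an oscillator $z$ of frequency one, which is the new output. Let $\Phi$ be as in Lemma 9. For small $\eta>0$, put
$$Q=\frac1M\sum_j\|\nabla\varphi(\theta^j)\|^2,\qquad A=\sqrt{z^2+\Phi^2},\qquad \chi=\chi(A)=\chi_0(\eta\log(\eta A)).$$
Add to the potential the interaction
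$$\chi_0(Q-Q_0-1)\,\Big[-g\chi z\Phi+\tfrac b2\chi^2z^2\Big].\tag{10}$$

We have $|A\chi'|+|A^2\chi''|=O(\eta)$. The bracket is thus a compactly supported function of $(z,\Phi)$ with Hessian $O(|g|+|b|)$. Also $\|\nabla\Phi\|^2=Q\le Q_0+2$ on the support of (10), while $\nabla^2\Phi$, $\nabla Q$ and $\nabla^2Q$ tend to zero uniformly as $M\to\infty$. For small $g_0$ and large $M$, the Hessian of (10) therefore has norm at most $r/4$.

The interaction involves only $z$ and the old outputs. So the slack in (4) for the old units gives (4) for the new one.

*Step 3: its stationary behavior.* Let $M\to\infty$ with $\eta$ fixed, and let $\|\cdot\|$ be the $L^2$ norm of a stationary process. Write $\approx$ for equality up to an error of norm $C\eta\|A\|+o(1)$, where $C$ is independent of $\eta$ and $M$.

By Lemma 9, the first factor in (10) equals one with probability tending to one. The force of (10) on $z$ is thus $\approx g\chi\Phi-b\chi^2z$, and Lemma 9 applies with $h\approx g\chi z$. Let $\zeta$ be the noise term of $z$ in (3), and let $Kw=g^2R_**w-bw$. Then
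$$\Phi\approx\Phi^0+gR_**(\chi z),\qquad z\approx R_1*\big(\zeta+g\chi\Phi^0+\chi K(\chi z)\big).\tag{11}$$

We next move $\chi$ through $K$. Write $(Kw)_t=\sum_{u\ge0}k_uw_{t-u}$, and assume $K\neq0$, since otherwise there is nothing to move. Put
$$\bar A_t^2=\sum_u|k_u|A_{t-u}^2\Big/\sum_u|k_u|,\qquad \bar\chi=\chi(\bar A).$$
Then $\|\bar A\|=\|A\|$. For any two positive numbers $A,\bar A$,
$$|\chi(A)-\chi(\bar A)|\,A\le C\eta A\,|\log(A/\bar A)|\le C\eta(\bar A+A^2/\bar A).$$
Summing against $|k_u|$ gives $K(\chi z)\approx\bar\chi Kz$. Hence
$$z\approx R_1*(\zeta+g\chi\Phi^0+\chi\bar\chi\,Kz).\tag{12}$$

A filter multiplies the norm of a stationary process by at most the supremum of its transform. Since $\sup|\hat K\hat R_1|<1$ and $0\le\chi\bar\chi\le1$, bounding first $Kw$ and then $w$ shows that
$$w=R_1*(\chi\bar\chi\,Kw+v)+v'\quad\Longrightarrow\quad\|w\|\le C(\|v\|+\|v'\|).\tag{13}$$
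By (11)–(13), $\|A\|\le C+C\eta\|A\|$. So $\|A\|\le C$ for small $\eta$, and $\mathbb P(\chi\bar\chi\ne1)\le C\eta^2$.

Let $z^0=R'*(\zeta+g\Phi^0)$. The same bound on $\hat K\hat R_1$ makes $R'$ causal and exponentially decaying. Thus $z^0$ has bounded fourth moment and solves $z^0=R_1*(\zeta+g\Phi^0+Kz^0)$. Subtract this equation from (12) and apply (13) and Hölder's inequality:
$$\|z-z^0\|\le C\big(\|(1-\chi)\Phi^0\|+\|(1-\chi\bar\chi)Kz^0\|+\eta\big)+o(1)\le C\sqrt\eta+o(1).$$
Because $\Phi^0$ is uncorrelated with $\zeta$, the response of $z^0$ is $R'$ and its correlation tends to $S'$. Let $M\to\infty$ and then $\eta\to0$. ∎

**Proof of Proposition 7.** Here $O(\cdot)$ constants depend only on $r$. The terms $o(\cdot)$ refer to $\max(\tau,q)\to0$ with $B$ and $\alpha$ fixed. Let $I_u=\{x:||x|-u|\le\sqrt q\}$.

*Step 1: oscillators.* For $u\in[\frac12,\frac32]$, factoring $\cos\tau x-\cos\tau u$ gives
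$$|\hat R_u(x)|=O\big((|x^2-u^2|+q)^{-1}\big).\tag{14}$$
Hence $\|\hat R_u\|_{L^1}=O(\log\frac1q)$, and $(1+x^2)\hat S_u$ has integral $o(1)$ outside $I_u$. By (6), both facts also hold for lines, with $u=1$. On $I_u$ the function $\hat S_u$ is asymptotically a Poisson kernel, which gives $S_u(0)=u^{-2}+o(1)$.

*Step 2: a band.* Let $\iota=r/100$. Fix a smooth probability density $\varpi$, supported inside $((1+11\iota)^2,(1+13\iota)^2)$ and positive at $(1+12\iota)^2$. Define
$$\hat R_{\rm b}=\int\frac{\varpi(\lambda)\,d\lambda}{\lambda-\Lambda-iq\Omega},\qquad \hat S_{\rm b}=\int\frac{2q\,\varpi(\lambda)\,d\lambda}{|\lambda-\Lambda-iq\Omega|^2}.$$
This pair has zero defect and $S_{\rm b}(0)\le2$. It is realizable, since a finite mixture with weights $p_l$ is the pair of a diagonal quadratic unit with $e=(\sqrt{p_l})_l$.

The Stieltjes transform of $\varpi$ and its derivative are bounded off the real axis. The imaginary part of the transform tends to $\pi\varpi$ from above. Use these facts and $\hat S_{\rm b}=2\,\mathrm{Im}\,\hat R_{\rm b}/\Omega$ for $\frac12\le|x|\le2$. Elsewhere $|\lambda-\Lambda|$ is of order $1+x^2$. It follows that $\hat R_{\rm b}$ and $\hat S_{\rm b}$ are bounded and Lipschitz with constants $O(1)$, and that uniformly in $x$,
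$$\hat S_{\rm b}(x)=O\big((1+x^2)^{-1}\big),\qquad \hat S_{\rm b}(x)=2\pi\varpi(x^2)/|x|+o(1).\tag{15}$$

*Step 3: the product.* Take the product of twelve copies of the given line, twelve oscillators of frequency $1-\iota$, and the band. For the first 24 factors let $\nu_i=\hat S^i\,dx_i/2\pi$, and let $\nu$ be their product measure. Put $x_0=x-\sum_{i\ge1}x_i$ on the circle. Then $\hat S_*(x)=\int\hat S_{\rm b}(x_0)\,d\nu$.

Only the lines have a defect. The defect of the product is therefore exactly $D_*=E_1+E_2$, where
$$E_1(x)=12\int\hat S_{\rm b}(x_0)\,D(x_1)\frac{dx_1}{2\pi}\,d\nu_2\cdots d\nu_{24},$$
$$E_2(x)=\int\Big[\sum_{i=0}^{24}\Omega(x_i)-\Omega(x)\Big]\hat S_{\rm b}(x_0)\,d\nu.$$
Convolution with the band makes $\hat S_*$, $\hat R_*$ and $E_1$ bounded and Lipschitz. The constants are $O(1)$, $O(\log\frac1q)$ and $O(|\delta|+\tau^2)$ respectively.

The identity $\sin v+\sin w-\sin(v+w)=4\sin\frac v2\sin\frac w2\sin\frac{v+w}2$, applied repeatedly, bounds the bracket in $E_2$ by $O(\tau^2)\prod_{i\ge0}(1+x_i^2)$. By Step 1 and (15), $E_2=O(\tau^2)$ everywhere. Moreover, restricting each $x_i$, $i\ge1$, to its window $I_1$ or $I_{1-\iota}$ changes $E_2$ by $o(\tau^2)$.

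Now let $|x-1|\le\sqrt q$, with each $x_i$ in its window. Then
$$x_0=1-j-j'(1-\iota)+o(1),$$
where $j,j'\in[-12,12]$ are the sums of the signs of the line and oscillator frequencies. By (15), a sign pattern contributes in the limit only if $||x_0|-1-12\iota|<\iota$. This requires $(j,j')=(-12,12)$ or $(14,-12)$, and the second is impossible.

So exactly one pattern contributes. In it every line has frequency $-1$, every oscillator has frequency $1-\iota$, and the band has frequency $1+12\iota$. In particular, $\hat S_*(1)$ is bounded below by a constant depending only on $r$.

Let $d=D_*/\hat S_*(1)$, an odd function of size $O(|\delta|+\tau^2)$. Use (7) in $E_1$, and use $\Omega(x)=x-\tau^2x^3/6+O(\tau^4)$ in $E_2$. This gives
$$d(1)=-12\delta-3a\tau^2+(O(\alpha)+o(1))(|\delta|+\tau^2),$$
$$d(x)=d(1)+o(|\delta|+\tau^2)\quad\text{for }|x-1|\le\sqrt q,\tag{16}$$
where
$$a=\tfrac1{18}\big[12(1-\iota)^3+(1+12\iota)^3-13\big].$$
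We have $a>0$ by strict convexity of the cube. Put $\delta'=d(1)/3$, and fix $\alpha$ small enough that the first part of (8) holds. Then $|\delta'|\le1/6$ and $|\delta|\le|\delta'|+a\tau^2$.

*Step 4: the coupling.* Choose $g^2=q/\hat S_*(1)$ and $b=g^2\,\mathrm{Re}\,\hat R_*(1)$. Then $|g|+|b|=o(1)$. The function $\hat K$ is bounded and Lipschitz with constant $O(q\log\frac1q)$, and
$$\hat K(1)=\tfrac{iq}2\big(\Omega(1)+3\delta'\big).$$
On $I_1$ we have $|\hat R_1|\le(1+o(1))/q$, so $|\hat K\hat R_1|\le\frac34+o(1)$. Outside $I_1$, (14) gives $|\hat K\hat R_1|=o(1)$. Thus $\sup|\hat K\hat R_1|\le\frac45$, and (5) is realizable by Proposition 6.

The first two conditions in (6) follow. The third holds with $B=25(1+\sup\hat S_*/(2\hat S_*(1)))$ or any larger value. This quantity is $O(1)$, so $B$ can be fixed in terms of $r$.

For $|x-1|\le\sqrt q$ we have
$$1/\hat R'=\Lambda(1)-\Lambda(x)-\tfrac32i(1+\delta')q+o(q),\qquad \hat S'=(3+o(1))\,q|\hat R'|^2.$$
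Integrating this Poisson kernel and its mirror image gives $S'(0)=1/(1+\delta')+o(1)$. This completes (6) and (8).

Finally, (5) gives the exact identity $D'=q|\hat R'|^2d$. Therefore
$$D'-\delta'\,\mathrm{sgn}(x)\hat S'=q|\hat R'|^2\Big[d-\delta'\,\mathrm{sgn}(x)\big(2+\hat S_*/\hat S_*(1)\big)\Big].$$
The bracket is $O(|\delta|+\tau^2)$ everywhere, and $o(|\delta|+\tau^2)$ on $I_1$ by (16). The weight $q|\hat R'|^2$ has integral $O(1)$, of which $o(1)$ lies outside $I_1$. The $L^1$ norm is thus $o(|\delta|+\tau^2)=o(|\delta'|+\tau^2)$, which proves (7). ∎

**Proof of Proposition 8.** The oscillator of frequency one is a line with $\delta=0$. Apply Proposition 7 repeatedly. By (8), the first stage gives $|\delta|\ge a\tau^2/2$. Each later stage gives
$$|\delta'|\ge4|\delta|-2|\delta|-\tfrac12|\delta|=\tfrac32|\delta|.$$
Stop as soon as $|\delta|>1/30$. The resulting realizable line has variance $V=S(0)$ with $|V-1|\ge1/40$. The smallness required of $\tau$ and $q$ does not depend on the number of stages.

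Fix $0<\Delta\le r/1000$, and let $u=1+\Delta\,\mathrm{sgn}(V-1)$. The product of the line with the oscillator of frequency $u$ satisfies
$$\hat R_*(0)=\int\hat R\,\hat S_u\,\frac{dx}{2\pi}+\int\hat R_u\,\hat S\,\frac{dx}{2\pi}.$$
Consider the first integral in three regions.

- On $I_u$, (6) gives $\hat R=(1-u^2)^{-1}+o(1)$.
- Within distance $\Delta/2$ of $\pm1$, we have $\hat S_u=O_\Delta(q)$, while $\|\hat R\|_{L^1}=O(\log\frac1q)$.
- Elsewhere, $\hat R$ is bounded and $\hat S_u$ has mass $o(1)$.

The first integral is thus $u^{-2}/(1-u^2)+o(1)$. In the same way, the second is $V/(u^2-1)+o(1)$. Since $|u^{-2}-1|\le1/80$ and $|u^2-1|\le3\Delta$,
$$\hat R_*(0)=\frac{V-u^{-2}}{u^2-1}+o(1)\ge\frac1{240\Delta}-o(1).$$

Choose $\Delta$ in terms of $r$ and $J_0$, and then take $\tau,q$ small, so that this exceeds $J_0+1$. Step 1 of the proof of Proposition 6 supplies a unit and a truncation with $J=\hat R_\varphi(0)\ge J_0$. Both outputs have second moment at most $3$, so $\mathbb E\|\nabla\varphi\|^2\le6$. Lemma 9(i) completes the proof. ∎
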